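# A short proof of the selection consistency of the extended BIC in the Cox model with polynomially many features

Claude

*Autonomous unpublished manuscript*

**Abstract** Luo, Xu and Chen (2015) showed that, with $O(n^\kappa)$ covariates, the extended Bayesian information criterion (EBIC) with parameter $\gamma>1-1/(2\kappa)$ identifies a fixed true Cox model among the models of bounded size. We give a short proof of this theorem with the same range of $\gamma$. We use their moment and information conditions as the original proof uses them: constants are uniform over the covariates, and the eigenvalue bound applies to models containing the true one. Covariates may be unbounded and time dependent. Examining the score and the observed information only at the failure times removes the need for a decomposition of the score, moderate deviation theorems, bounds uniform in time and convergence rates for estimators.

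**Keywords** Variable selection · Cox model · Extended Bayesian information criterion · Selection consistency · Exponential supermartingale

## 1 Introduction

Survival studies with genomic covariates often record many more features than patients, although only a few features affect the hazard. A criterion for choosing among Cox models must then allow for the large number of candidates. The extended Bayesian information criterion (EBIC) of Chen and Chen (2008) does so by adding to the BIC of Schwarz (1978) a term that counts the models of each size. Its selection consistency was proved for linear models in Chen and Chen (2008), for generalized linear models in Chen and Chen (2012), and for the Cox model in Luo et al. (2015). Hong et al. (2019) later used an EBIC to stop forward regression in the Cox model.

The only proof we know of the theorem of Luo et al. (2015) is the original one, which has four parts:

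1. Deviation inequalities for the risk-set averages are obtained uniformly in time.
2. As in Bradic et al. (2011), the score is split into a sum of independent terms and a martingale remainder. These are treated by a moderate deviation theorem and by an inequality of van de Geer (1995).
3. The estimators are shown to converge uniformly over models.
4. The likelihood ratios are bounded by quadratic forms, in which the inverse information is replaced by its limit.

In this paper we derive the theorem from two observations. First, at each failure time the increment of the observed information is exactly the conditional variance of the increment of the score. This gives in a few lines an exponential inequality for the whole score, with the sharp constant and with no moment condition. Second, the risk-set averages need to be accurate only at the failure times. The expected number of failures at which they are inaccurate is controlled by a bound at one fixed time. A union bound and concavity then finish the proof, and no estimator appears in it. From counting process theory we use only the identity that defines an intensity.

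The ingredients have precedents. Conditioning on the occurrence of a failure is the idea of Cox (1975). Our exponential inequality is that of Freedman (1975), with the usual Fuk–Nagaev truncation (see Fan et al. 2012, Corollary 2.3), applied to the residuals of Schoenfeld (1982). Products over failure times like the one we use appear as test martingales in ter Schure et al. (2024) and de Roos and Jacobs (2026). For bounded covariates, Huang et al. (2013) bound the whole score by a martingale argument and compare the Hessian with a population version. Their score bound involves the range of the covariates rather than the information, so it does not give the threshold for $\gamma$. The final argument, with finitely many directions, a union bound and concavity, follows the outline of Chen and Chen (2012) and Luo et al. (2015).

Section 2 states the conditions and the theorems. Appendix A relates the conditions to their original wording, and Appendix B contains the proofs.

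## 2 Selection consistency of the EBIC in the Cox model

We first fix the model and the criterion. We then state an exponential inequality for the score (Theorem 1), bounds for the residuals and the information (Theorem 2), and the selection consistency (Theorem 3).

There are $n$ independent and identically distributed individuals, followed on $[0,1]$. Individual $i$ has follow-up time $X_i$, failure indicator $\delta_i$ and a left-continuous adapted covariate process $z_i(t)\in\mathbb R^p$. Let $\beta_0$ be the true parameter, let $\tau$ denote transposition, and put

$$N_i(t)=\mathbf 1\{X_i\le t,\ \delta_i=1\},\qquad Y_i(t)=\mathbf 1\{X_i\ge t\},\qquad r_i(t)=Y_i(t)\exp(z_i^\tau(t)\beta_0).$$

The baseline hazard $h_0$ is a fixed integrable function on $[0,1]$, and there are no ties. Under the Cox model with independent censoring, $M_i(t)=N_i(t)-\int_0^t r_ih_0\,du$ is a martingale for the history of the sample. Hence

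$$\mathbb E\int_0^1H\,dN_i=\mathbb E\int_0^1H\,r_i\,h_0\,dt\tag{1}$$

for every predictable process $H$ that is nonnegative or bounded (Brémaud 1981, Chap. II).

Let $t_1<\dots<t_N$ be the failure times and let $(k)$ be the individual failing at $t_k$. The log partial likelihood is the concave function

$$\ell_n(\beta)=\sum_{k=1}^N\Big[z_{(k)}^\tau(t_k)\beta-\ln\sum_{i=1}^nY_i(t_k)\exp(z_i^\tau(t_k)\beta)\Big].$$

For $s\subseteq\{1,\dots,p\}$, let $\Theta_s$ be the space of vectors in $\mathbb R^p$ that vanish outside $s$. The criterion is

$$\mathrm{EBIC}_\gamma(s)=-2\sup_{\beta\in\Theta_s}\ell_n(\beta)+|s|\ln n+2\gamma\ln\binom p{|s|},\qquad 0\le\gamma\le1.$$

Write $z^{\otimes0}=1$, $z^{\otimes1}=z$ and $z^{\otimes2}=zz^\tau$, and define

$$S_n^{(l)}(t)=\frac1n\sum_{i=1}^n r_i(t)z_i(t)^{\otimes l},\qquad E_n=\frac{S_n^{(1)}}{S_n^{(0)}},\qquad V_n=\frac{S_n^{(2)}}{S_n^{(0)}}-E_n^{\otimes2}.$$

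Thus $E_n(t)$ and $V_n(t)$ are the mean and covariance of the vectors $z_i(t)$ under the weights $w_i(t)=r_i(t)/\sum_{i'}r_{i'}(t)$. When nobody is at risk, $w_i$, $E_n$ and $V_n$ are set to zero. Let $\mu^{(l)}(t)=\mathbb ES_n^{(l)}(t)$. Define $e(t)$ and $v(t)$ like $E_n(t)$ and $V_n(t)$, with $\mu^{(l)}$ in place of $S_n^{(l)}$, and put $\Sigma=\int_0^1v\,\mu^{(0)}h_0\,dt$.

Let $I(\beta)=-\nabla^2\ell_n(\beta)$, and let $D_k=z_{(k)}(t_k)-E_n(t_k)$ be the Schoenfeld residuals. The score and the observed information at $\beta_0$ are

$$U=\nabla\ell_n(\beta_0)=\sum_kD_k,\qquad I=I(\beta_0)=\sum_kV_n(t_k).\tag{2}$$

Let $s_0=\{j:\beta_{0j}\ne0\}$ and $p_0=|s_0|$. We take $p_0\ge1$, since otherwise Theorem 3 involves no competing model. Fix any $C>1$ and put

$$d=\lfloor(C+1)p_0\rfloor,\qquad \mathscr A=\{s:\ s_0\subseteq s,\ |s|\le d\},\qquad\Theta=\bigcup_{s\in\mathscr A}\Theta_s.$$

The symbol $\|\cdot\|_\infty$ denotes the largest absolute entry of a vector or matrix. "With high probability" means with probability tending to one. Constants do not depend on $n$, on $t$, on the covariate indices or on the model.

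**Assumption A0** $p=O(n^\kappa)$ for some $\kappa>1$, and the vector of nonzero components of $\beta_0$ does not depend on $n$.

**Assumption A1** There are constants $u,K>0$ such that $\mu^{(0)}(t)\ge1/K$, and $\mathbb Ee^{u|W|}\le K$ whenever $W$ is $r_1(t)$, $r_1(t)z_{1j}(t)$ or $r_1(t)z_{1j}(t)z_{1l}(t)$.

**Assumption A2** Let $\xi=\int_0^1(z_1-e)\,dM_1$. There are constants $u,K>0$ such that $\mathbb Ee^{u|a^\tau\xi|}\le K$ for every $a\in\Theta$ with $\operatorname{var}(a^\tau\xi)=1$.

**Assumption A3**

A3.1. There are $c>0$ and $\delta\in(0,1/6)$ such that, with high probability, $\theta^\tau I\theta\ge cn^{2/3-\delta}\|\theta\|_2^2$ for all $\theta\in\Theta$.

A3.2. For every $\varepsilon>0$ there is $\rho>0$ such that, with high probability, $a^\tau I(\beta_0+\theta)a\ge(1-\varepsilon)a^\tau Ia$ for all $s\in\mathscr A$ and all $a,\theta\in\Theta_s$ with $\|\theta\|_2\le\rho$.

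The first theorem uses only the model, and none of A0–A3.

**Theorem 1** (Exponential inequality for the score) *For every nonrandom $\theta\in\mathbb R^p$ and all $\varepsilon,x>0$,*

$$P\Big(\theta^\tau U\ge\tfrac12e^{\varepsilon}\,\theta^\tau I\theta+x\ \text{ and }\ \theta^\tau D_k\le\varepsilon\text{ for all }k\Big)\le e^{-x}.$$

**Theorem 2** (Residuals and observed information) *Assume A0–A2. For every $\alpha>0$, with high probability,*

$$\|I-n\Sigma\|_\infty\le n^{1/2+\alpha}\qquad\text{and}\qquad\max_k\|D_k\|_\infty\le n^{\alpha}.\tag{3}$$

**Theorem 3** (Selection consistency; Luo et al. 2015, Theorem 3) *Assume A0–A3 and let $\gamma>1-1/(2\kappa)$. Then, as $n\to\infty$,*

$$P\Big(\min_{s\ne s_0,\ |s|\le Cp_0}\mathrm{EBIC}_\gamma(s)\le\mathrm{EBIC}_\gamma(s_0)\Big)\to0.$$

The threshold arises as follows. At most $p^m$ models add $m$ covariates to $s_0$, and Theorem 1 limits the largest gain in $2\ell_n$ among them to about $2m\ln p$. The penalty for these covariates is about $m(\ln n+2\gamma\ln p)$, which is larger in the stated range of $\gamma$.

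## Appendix A: remarks on the assumptions

### Remark on assumptions A1 and A2

A1 consists of condition A1.1 of Luo et al. (2015) and the lower bound in their A1.2. A2 is their A2. They leave the uniformity of the constants implicit, and use it in the union bounds that give their (9) and (15). We do not need their equicontinuity condition, their A1.3, or the positivity condition in their A1.4.

### Remark on assumption A3

In Luo et al. (2015), the infimum of the eigenvalues in A3.1 is printed over models that do not contain $s_0$. Their proofs apply the bound only to models that do contain $s_0$, including $s\cup s_0$ with $|s|\le Cp_0$, and we have stated it in that form. Their conditions are stated for an arbitrary constant $C$, so they cover our $C+1$.

One may instead keep the printed A3.1 and read their A1.3, the positive definiteness of $\Sigma$, with an eigenvalue bound free of $n$. That reading is also covered, because Theorem 2 then implies our A3.1.

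The original paper defines $I$ as the negative Hessian, as we do, but also equates it with an integral whose value at $\beta_0$ is $\tilde I=n\int_0^1V_nS_n^{(0)}h_0\,dt$. The two matrices differ in general. The following supplement shows that Theorem 3 holds whichever is meant. It is not needed for the theorem as stated.

**Proposition 1** *Theorem 3 remains true if A3.2 is omitted and A3.1 is assumed for either $I$ or $\tilde I$.*

## Appendix B: proofs of the main results

*Proof of Theorem 1* Put $y_i(t)=\theta^\tau(z_i(t)-E_n(t))$ and $\sigma^2(t)=\theta^\tau V_n(t)\theta$, so that $\sum_iw_iy_i=0$ and $\sum_iw_iy_i^2=\sigma^2$. Define the predictable processes

$$f_i=\mathbf 1\{y_i\le\varepsilon\}\exp\big(y_i-\tfrac12e^\varepsilon\sigma^2\big)\in[0,e^\varepsilon].$$

Every real $y$ satisfies $\mathbf 1\{y\le\varepsilon\}e^y\le1+y+\frac12e^\varepsilon y^2$. This follows from Taylor's formula if $y\le\varepsilon$, and is trivial otherwise. Hence

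$$\sum_iw_if_i\le\big(1+\tfrac12e^\varepsilon\sigma^2\big)\exp\big(-\tfrac12e^\varepsilon\sigma^2\big)\le1,$$

and so $\sum_i(f_i-1)r_i\le0$.

The process $Z(t)=\prod_{t_k\le t}f_{(k)}(t_k)$ is bounded by $e^{n\varepsilon}$. It changes by $Z(t-)(f_i(t)-1)$ when individual $i$ fails at $t$. By (1),

$$\mathbb EZ(1)-1=\mathbb E\int_0^1Z(t-)\sum_i(f_i-1)r_i\,h_0\,dt\le0.$$

By (2), $Z(1)\ge e^x$ on the event in the theorem. Markov's inequality completes the proof. □

*Proof of Theorem 2* Since $\alpha$ is arbitrary, it suffices to prove (3) up to constant factors for $\alpha<1/2$.

Say that a family of random variables has *bounded moments* if each absolute moment is bounded over the family. If $\bar W$ is the average of $n$ independent copies of a member $W$ of such a family, then

$$P\big(|\bar W-\mathbb EW|>n^{\alpha-1/2}\big)=O(n^{-A})\qquad\text{for every }A>0.\tag{4}$$

Indeed, in the expansion of $\mathbb E\{\sum_i(W_i-\mathbb EW)\}^{2q}$, a term vanishes if some index occurs exactly once. This leaves $O(n^q)$ bounded terms, so Markov's inequality gives the bound $O(n^{-2q\alpha})$ for every $q$. By A0, (4) survives a union bound over $O(p^2)$ averages.

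*The information.* Call a time $t$ *bad* if $\|S_n^{(l)}(t)-\mu^{(l)}(t)\|_\infty>n^{\alpha-1/2}$ for some $l\in\{0,1,2\}$. The indicator $B(t)$ of this event is predictable. By A1 and (4), $\sup_t\mathbb EB(t)=O(n^{-4})$. By (1) and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_kB(t_k)=\sum_{i=1}^n\int_0^1\mathbb E[B(t)r_i(t)]\,h_0(t)\,dt=O(n^{-1}).$$

So with high probability no failure time is bad. The entries of $\mu^{(l)}$ are bounded and $\mu^{(0)}\ge1/K$, so in that case

$$\max_k\|E_n(t_k)\|_\infty=O(1),\qquad\max_k\|V_n(t_k)-v(t_k)\|_\infty=O(n^{\alpha-1/2}).\tag{5}$$

Thus $\|I-\sum_kv(t_k)\|_\infty=O(n^{1/2+\alpha})$. Now $\sum_kv(t_k)=\sum_i\int_0^1v\,dN_i$ is a sum of $n$ independent and identically distributed matrices with bounded entries. Their mean is $\Sigma$ by (1). Applying (4) to the entries gives the first bound in (3).

*The residuals.* Let $\zeta_{ij}=\int_0^1z_{ij}\,dN_i$. This is the $j$th covariate of individual $i$ at failure, or zero if no failure is observed. The difference

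$$\zeta_{1j}-\xi_j=\int_0^1e_j\,dN_1+\int_0^1(z_{1j}-e_j)r_1h_0\,dt$$

has bounded moments, by A1 and Minkowski's inequality. By (1), $\mathbb E\zeta_{1j}^2=\int_0^1\mu^{(2)}_{jj}h_0\,dt$ is bounded, and hence so is $\mathbb E\xi_j^2$. By A2, applied to a multiple of the $j$th coordinate vector, $\xi_j/\sqrt{\operatorname{var}\xi_j}$ has bounded moments unless $\xi_j$ is constant. In either case $\xi_j$, and therefore $\zeta_{1j}$, has bounded moments. For large $q$,

$$P\big(\max_{i,j}|\zeta_{ij}|>n^\alpha\big)=O(np\,n^{-q\alpha})\to0.$$

Together with (5), this gives the second bound in (3). □

*Proof of Theorem 3* Since $2\kappa(1-\gamma)<1$, we can fix $\varepsilon>0$ so small that

$$\eta=1-2\kappa(e^{8\varepsilon}-\gamma)-2\varepsilon e^{8\varepsilon}>0.$$

Fix also $\alpha\in(0,1/6-\delta)$. Write

$$L(\theta)=\ell_n(\beta_0+\theta)-\ell_n(\beta_0),\qquad\|\theta\|_n^2=n\,\theta^\tau\Sigma\theta.$$

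Let $G$ be the event on which (3) and the inequality in A3.1 hold, so that $P(G)\to1$. Throughout, $n$ is large.

On $G$, every $\theta\in\Theta$ satisfies $\big|\theta^\tau I\theta-\|\theta\|_n^2\big|\le d\,n^{1/2+\alpha}\|\theta\|_2^2$. Since $1/2+\alpha<2/3-\delta$, A3.1 gives

$$e^{-\varepsilon}\|\theta\|_n^2\le\theta^\tau I\theta\le e^\varepsilon\|\theta\|_n^2,\qquad\|\theta\|_n\ge n^{1/4}\|\theta\|_2\qquad(\theta\in\Theta).\tag{6}$$

The last inequality is nonrandom. It shows that $\|\cdot\|_n$ is a Euclidean norm on $\Theta_s$ for each $s\in\mathscr A$.

*Step 1: the score.* For $s\in\mathscr A$ define $a_s>0$ by

$$a_s^2=2(|s|-p_0)\ln p+2\varepsilon\ln n=O(\ln n).$$

Choose a nonrandom finite subset $\mathcal N_s$ of the sphere $\{\theta\in\Theta_s:\|\theta\|_n=a_s\}$ such that every point of the sphere makes an angle of cosine at least $e^{-\varepsilon}$ with some point of $\mathcal N_s$. Angles refer to $\|\cdot\|_n$. By compactness of the unit spheres in dimensions at most $d$, we can take $|\mathcal N_s|\le K_1$, where $K_1$ depends only on $d$ and $\varepsilon$. The maximum of any linear function on the sphere is at most $e^\varepsilon$ times its maximum on $\mathcal N_s$.

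On $G$, by (3) and (6), each $\theta\in\mathcal N_s$ satisfies $\theta^\tau D_k\le\sqrt d\,n^{\alpha-1/4}a_s\le\varepsilon$ for all $k$. Apply Theorem 1 to every such $\theta$, with $x=a_s^2/2$. The exceptional probabilities add up to at most

$$K_1\sum_{s\in\mathscr A}e^{-a_s^2/2}\le K_1\sum_{m=0}^{d}p^m\,p^{-m}n^{-\varepsilon}\to0.$$

So with high probability, for all $s\in\mathscr A$ and $\theta\in\mathcal N_s$,

$$\theta^\tau U\le\tfrac12e^{2\varepsilon}a_s^2+\tfrac12a_s^2\le e^{2\varepsilon}a_s^2.$$

Passing to the whole sphere and rescaling, we obtain

$$\theta^\tau U\le e^{3\varepsilon}a_s\|\theta\|_n\qquad(s\in\mathscr A,\ \theta\in\Theta_s).\tag{7}$$

*Step 2: the likelihood.* Choose a positive $\rho\le\min_{j\in s_0}|\beta_{0j}|$ for which A3.2 holds with the factor $e^{-\varepsilon}$. By Taylor's formula, (6) and (7), with high probability

$$L(\theta)\le e^{3\varepsilon}a_s\|\theta\|_n-\tfrac12e^{-2\varepsilon}\|\theta\|_n^2\qquad(s\in\mathscr A,\ \theta\in\Theta_s,\ \|\theta\|_2\le\rho).\tag{8}$$

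The rest of the proof is deterministic on this event.

The right side of (8) never exceeds $\frac12e^{8\varepsilon}a_s^2$. When $\|\theta\|_2=\rho$ it is at most $-n^{1/4}$, because then $\|\theta\|_n\ge\rho n^{1/4}$ while $a_s=O(\sqrt{\ln n})$. Since $L$ is concave and $L(0)=0$, we have $L(\lambda\theta)\le\lambda L(\theta)$ for $\lambda\ge1$. Therefore, for all $s\in\mathscr A$ and $\theta\in\Theta_s$,

$$L(\theta)\le\tfrac12e^{8\varepsilon}a_s^2,\qquad\text{and}\qquad L(\theta)\le-n^{1/4}\ \text{ if }\ \|\theta\|_2\ge\rho.\tag{9}$$

*Step 3: the criterion.* Let $s\ne s_0$, $|s|\le Cp_0$ and $m=|s|-p_0$. We have $\beta_0\in\Theta_{s_0}$, and $\ln\binom pj=j\ln p+O(1)$ for $j\le\min(d,p)$. Hence, uniformly in $s$,

$$\mathrm{EBIC}_\gamma(s)-\mathrm{EBIC}_\gamma(s_0)\ge-2\sup_{\beta\in\Theta_s}L(\beta-\beta_0)+m(\ln n+2\gamma\ln p)-O(1).\tag{10}$$

Suppose that $s$ does not contain $s_0$. Then $s\cup s_0\in\mathscr A$, and every $\beta\in\Theta_s$ satisfies $\beta-\beta_0\in\Theta_{s\cup s_0}$ and $\|\beta-\beta_0\|_2\ge\rho$. By (9), the right side of (10) is at least $2n^{1/4}-O(\ln n)$.

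Suppose that $s$ contains $s_0$. Then $s\in\mathscr A$ and $m\ge1$. By (9) and $\ln p\le\kappa\ln n+O(1)$, the right side of (10) is at least

$$m\ln n-2m(e^{8\varepsilon}-\gamma)\ln p-2\varepsilon e^{8\varepsilon}\ln n-O(1)\ \ge\ \eta\ln n-O(1).$$

Both lower bounds are free of $s$ and tend to infinity. □

*Proof of Proposition 1* We keep the notation of the preceding proofs.

Suppose first that A3.1 holds for $\tilde I$. A variance is at most the second moment about any point, so

$$\mathbb E\,\theta^\tau\tilde I\theta\le\mathbb E\int_0^1\sum_ir_i\{\theta^\tau(z_i-e)\}^2h_0\,dt=\|\theta\|_n^2.$$

As $\theta^\tau\tilde I\theta\ge0$, it follows that $\|\theta\|_n^2\ge\frac c2n^{2/3-\delta}\|\theta\|_2^2$ on $\Theta$ for large $n$. Theorem 2 then gives A3.1 for $I$, with a smaller constant.

It remains to do without A3.2, which was used only for (8). Let $y$ be a finitely valued random variable with mean zero, and put $b=\max(0,\frac12\mathbb Ey^2-\frac16\mathbb E|y|^3)$. Jensen's inequality and $e^y\ge1+y+y^2/2+y^3/6$ give $\mathbb Ee^y\ge1+b$. Also $\ln(1+b)\ge b-b^2/2$, $b^2\le\mathbb Ey^4$, and $|y|^3\le\lambda y^2+y^4/\lambda$ for every $\lambda>0$. Taking $\lambda$ small yields

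$$\ln\mathbb Ee^y\ge\tfrac12e^{-\varepsilon}\,\mathbb Ey^2-K_2\,\mathbb Ey^4,$$

where $K_2$ depends only on $\varepsilon$. Apply this to each term of the sum in the identity

$$L(\theta)=\theta^\tau U-\sum_k\ln\sum_iw_i(t_k)e^{y_i(t_k)}.$$

Since $\sum_iw_iy_i^4\le16\sum_iw_i(\theta^\tau z_i)^4$, we obtain, for $\theta\in\Theta$,

$$L(\theta)\le\theta^\tau U-\tfrac12e^{-\varepsilon}\theta^\tau I\theta+16d^2K_2\|\theta\|_2^4\,R,\qquad R=\sum_k\sum_iw_i(t_k)\|z_i(t_k)\|_\infty^4.$$

By (1) and the bounded moments of $\zeta_{1j}$, we have $\mathbb ER=n\,\mathbb E\max_j\zeta_{1j}^4=O(np^{1/q})$ for every $q$. Hence $\mathbb ER=o(n^{1+\alpha})$.

Now take $\rho=n^{-(1+\alpha)/4}$. With high probability, (8) holds with $1$ added to its right side. When $\|\theta\|_2=\rho$, A3.1 and (6) give $\|\theta\|_n^2\ge n^{\alpha/2}$. So (9) holds with $1$ added to its first bound and with $-n^{\alpha/4}$ as its second bound. Step 3 then applies, with $n^{\alpha/4}$ in place of $n^{1/4}$. □

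## References

Bradic, J., Fan, J., Jiang, J. (2011). Regularization for Cox's proportional hazards model with NP-dimensionality. *The Annals of Statistics*, *39*(6), 3092–3120.

Brémaud, P. (1981). *Point processes and queues: martingale dynamics*. New York: Springer.

Chen, J., Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*, *95*(3), 759–771.

Chen, J., Chen, Z. (2012). Extended BIC for small-$n$-large-$P$ sparse GLM. *Statistica Sinica*, *22*(2), 555–574.

Cox, D. R. (1975). Partial likelihood. *Biometrika*, *62*(2), 269–276.

de Roos, D., Jacobs, T. (2026). Test martingales for right-censored data. arXiv:2612.12826.

Fan, X., Grama, I., Liu, Q. (2012). Hoeffding's inequality for supermartingales. *Stochastic Processes and their Applications*, *122*(10), 3545–3559.

Freedman, D. A. (1975). On tail probabilities for martingales. *The Annals of Probability*, *3*(1), 100–118.

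Hong, H. G., Zheng, Q., Li, Y. (2019). Forward regression for Cox models with high-dimensional covariates. *Journal of Multivariate Analysis*, *173*, 268–290.

Huang, J., Sun, T., Ying, Z., Yu, Y., Zhang, C.-H. (2013). Oracle inequalities for the lasso in the Cox model. *The Annals of Statistics*, *41*(3), 1142–1165.

Luo, S., Xu, J., Chen, Z. (2015). Extended Bayesian information criterion in the Cox model with a high-dimensional feature space. *Annals of the Institute of Statistical Mathematics*, *67*(2), 287–311.

Schoenfeld, D. (1982). Partial residuals for the proportional hazards regression model. *Biometrika*, *69*(1), 239–241.

Schwarz, G. (1978). Estimating the dimension of a model. *The Annals of Statistics*, *6*(2), 461–464.

ter Schure, J., Pérez-Ortiz, M. F., Ly, A., Grünwald, P. (2024). The anytime-valid logrank test: error control under continuous monitoring with unlimited horizon. *The New England Journal of Statistics in Data Science*, *2*(2), 190–214.

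van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *The Annals of Statistics*, *23*(5), 1779–1801.
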